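# Transferring Causal Effects using Weak Proxies: A Threshold for Inference and Instance-Optimal Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounded causal effect can be transferred to a new domain through a proxy if a matrix of conditional probabilities has full rank. We determine how far from singular this matrix must be for inference to be possible. Let $\rho_1,\dots,\rho_k$ be the canonical correlations between the proxy and the domain label, and let $n$ be the source sample size. At every distribution with overlap and non-sparse cells, a uniformly valid confidence interval can be informative only if $n\gtrsim\sum_j\rho_j^{-2}$. Above this threshold, we determine the shortest attainable length. The constants do not depend on the number of proxy levels or domains.

We also construct a closed-form interval that is valid in finite samples without any rank or overlap assumption. With as many domains as proxy levels, a constant factor more data makes it competitive, at each of these distributions, with the best interval tailored to that distribution. With $d$ further domains the factor is of order $\sqrt{1+d}$, and this cannot be improved in general.

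## 1 Introduction

Observational studies rarely record every common cause of a treatment $X$ and an outcome $Y$. A proxy $W$ of the hidden confounder $U$ can make up for this. For example, several hospitals may record a treatment, its outcome and a test score that reflects the severity of a disease. Because their patient populations differ, their data reveal how to convert a distribution of scores into a recovery rate under treatment. The conversion can then be applied to a new hospital that records only the score.

Iglesias-Alonso, Schur, von Kügelgen and Peters [1] made this precise. With $E$ denoting the source domain and $Q$ the target distribution, they proved under a rank assumption that
$$q(y\mid \mathrm{do}(x))=P(y\mid E,x)\,P(W\mid E,x)^{\dagger}\,Q(W).$$
Their confidence intervals are valid pointwise, in fixed dimension. Their simulations show large errors when $P(W\mid E,x)$ is nearly singular, and they suggest its condition number as a warning sign.

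Near-singularity is to be expected. Describing a rich confounder takes a proxy with many levels, and the domains will vary only slightly in some directions. We therefore ask: given a distribution and a sample size, what is the shortest confidence interval that any valid method could report, and can one method attain it everywhere?

### 1.1 Related work

**Identification with proxies.** The formula above builds on Kuroki and Pearl [2] and Miao et al. [3]. Tsai et al. [4] use proxies for domain adaptation. Like Kallus et al. [5], we assume that a bridge function exists and do not assume completeness. Bennett et al. [6] give asymptotic inference when the functional of interest is strongly identified. Wang et al. [7] study inference on counterfactual distributions with weak proxies.

**Impossibility results.** When a model comes arbitrarily close to non-identification, uniformly valid confidence sets must be uninformative at some distributions [8, 9]; see also [10]. Smucler, Robins and Rotnitzky [11] prove this for proximal and instrumental variable functionals. They construct valid sets in the binary case and pose the general construction as an open problem. We locate the distributions at which informative sets exist, in any finite dimension.

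**Weak instruments.** In fixed dimension, valid inference on one coefficient is available by projection [12], by subvector tests under homoskedasticity [13], and by two-step procedures [14]. Our concern is the optimal length when the dimension is unrestricted.

The usual diagnostic is based on the smallest canonical correlation $\rho_k$ [15]; conditional first-stage statistics are proposed in [16]. A two-point argument shows that $n\rho_k^2\gtrsim1$ is necessary. Analyses based on operator norms, such as [17], require $n\rho_k^2\gg k$. We close this gap of order $k$.

For one endogenous regressor, Mikusheva and Sun [18] showed that the required strength grows like the square root of the number of instruments. Our Prop. 6 is a multinomial version of their argument.

**Techniques.** Benchmarking an interval at a single distribution follows Cai, Low and Xia [19], and optimality up to a factor in the sample size follows Valiant and Valiant [20]. We use the second-moment method for mixtures [21] and split-sample instruments [22]. Expanding a random determinant into orthogonal terms is an idea used by Bordenave, Chafaï and García-Zelada [23] to study spectral radii.

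### 1.2 Overview and main contributions

We state the setting in §2, prove lower bounds in §3, and construct intervals in §4. The central quantity is
$$\tau^2=\frac1n\sum_{j=1}^k\frac1{\rho_j^2}.$$
Our contributions are as follows.

- If $\tau$ is large, every uniformly valid interval covers nearly all of $[0,1]$. For any $\tau$, its length is at least an explicit function of the distribution (Thm. 1). Both bounds hold at each regular distribution.
- We give an interval with finite-sample coverage that needs no rank or overlap assumption (Thm. 3).
- This interval attains the lower bounds at every regular distribution, after multiplying the sample size by $C\sqrt{1+k_E-k_W}$, where $k_E$ and $k_W$ count domains and proxy levels (Thm. 4, Cor. 5). The order of this factor is optimal for a binary proxy (Prop. 6).
- For $k_E=k_W$, screening the Wald interval with an estimate of $\tau$ makes it asymptotically valid for arbitrarily weak proxies and growing dimension (Prop. 7).

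All proofs are in Appx. A.

## 2 Honest inference under domain shifts using proxies

**Data generating process.** We use the causal graph of [1], with edges $E\to U$, $U\to W$, $U\to X$ and $(U,W,X)\to Y$. There are $m=k_E$ source domains and one target domain, which differ only in the distribution of $U$. The proxy has $k=k_W\ge2$ levels, and $d=m-k\ge0$. The state space of $U$ is arbitrary.

**Estimand.** Fix a treatment value $x$ and replace the outcome by the indicator of the value of interest, so that $Y\in\{0,1\}$. The estimand is $\theta=Q(Y=1\mid\mathrm{do}(x))$.

**Data.** We condition on the domain labels and treatments. Source domain $e$ then provides $n_e\ge1$ independent draws from $p_e(w,y)=p(w,y\mid e,x)$, whose $W$-marginal is $p_e(w)$. The target provides $n_T\ge1$ independent draws of $W$ from $q$. Write
$$P=(p_1,\dots,p_m,q),\qquad n=\sum_{e=1}^m n_e,\qquad n_{\min}=\min(n_1,\dots,n_m,n_T).$$

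**Assumption 1.** There is $h\in\mathbb R^k$ such that $p(Y=1\mid u,x)=\sum_wh_w\,p(w\mid u)$ for all $u$.

The rank assumption of [1] implies Asm. 1, because it makes the columns of $P(W\mid U)$ linearly independent. Averaging over $U$ gives
$$\sum_wp_e(w)h_w=p_e(Y=1)\quad(e=1,\dots,m),\qquad \theta=q^\top h.\tag{1}$$

Call $(P,\theta)$ *compatible* if $\theta\in[0,1]$ and (1) holds for some $h$. Every compatible pair arises from a causal model satisfying Asm. 1. To see this, let $U$ be the domain label and let $X$ be an independent coin. Draw $(W,Y)$ from $p_e$ when $U=e$, and from $q\otimes\mathrm{Bernoulli}(\theta)$ in the target.

**Honesty.** Fix $\alpha\in(0,1/8]$. An interval $I\subseteq[0,1]$ computed from the data is *honest* if $P(\theta\in I)\ge1-\alpha$ for every compatible pair. Its length is $|I|$. Let $L^*(P)$ be the infimum, over honest intervals, of the median length under $P$. The intervals in this infimum may be designed with knowledge of $P$, but they must be valid everywhere.

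**Matrix notation.** Let $\omega_w=\sum_en_ep_e(w)/n$ be the pooled distribution of the proxy. Define the $m\times k$ matrix
$$K_{ew}=\sqrt{n_e}\,p_e(w)/\sqrt{\omega_w}.$$
Its singular values are $\lambda_j=\sqrt n\rho_j$, where $1=\rho_1\ge\dots\ge\rho_k$ are the canonical correlations of $W$ and $E$. Thus $\tau^2=\sum_j\lambda_j^{-2}$, with $\tau=\infty$ if $K$ has rank below $k$.

If $\tau<\infty$, then $h$ is unique, and we set
$$\sigma^2=\mathrm{Var}_\omega(h_W),\qquad \nu^2=\min\Big\{\sum_e\frac{\beta_e^2}{n_e}:\ \sum_e\beta_ep_e(w)=q_w\text{ for all }w\Big\},$$
$$\ell=(1+\sigma)\,\nu+\frac{\sigma+\tau}{\sqrt{n_T}}.$$
Here $\nu$ measures how far the target must be extrapolated from the sources. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Powers of a positive vector act as diagonal matrices.

**Regular distributions.** The following condition is not needed for finite-sample coverage.

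**Assumption 2.** For a constant $B$ and all $e,w,y$, the numbers $p_e(w,y)$ and $q_w$ lie in $[\omega_w/B,\,B\omega_w]$, and $n_{\min}\omega_w\ge\log(km)$.

We call $P$ *regular* if it is compatible with some $\theta$ and satisfies Asm. 2. Regularity puts no lower bound on any $\rho_j$ with $j\ge2$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim$ depend only on $\alpha$ and $B$.

## 3 Limits of inference

An honest interval can be short at $P$ only if the data rule out nearby distributions whose matrix is singular. The nearest singular matrix is at distance $\lambda_k$ from $K$. However, there are many singular matrices further away, and a random one may be harder to detect. In the singular bases of $K$, we subtract a rank-one matrix with entries proportional to $s_is_j/\sqrt{\lambda_i\lambda_j}$, where the $s_j$ are random signs. The multiple that makes $K$ singular is undetectable as soon as $\tau$ is large.

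**Theorem 1.** *Let $P$ be regular and let $I$ be honest.*

*(a) For every $\varepsilon\in(0,1/4]$ there is $C=C(\alpha,B,\varepsilon)$ such that $\tau\ge C$ implies*
$$P(|I|\ge1-2\varepsilon)\ge1-3\alpha.$$

*(b) If $\tau<\infty$, then*
$$P\big(|I|\ge\min\{1/2,\,c\,\ell\}\big)\ge1-3\alpha.$$

The condition in (a) involves neither the outcome nor the target. It applies even if $q=\omega$ and $h$ is constant, when the asymptotic standard error is of order $n^{-1/2}$. Thm. 4(a) shows that both parts are sharp up to constants.

### 3.1 Consequences and extensions

**The condition number does not determine the threshold.** Let $m=k$ be a power of two and take equal domain sizes. Let $\varphi_1\equiv1,\varphi_2,\dots,\varphi_k$ be the Walsh functions, and put
$$p_e(w)=\frac1k\sum_j\rho_j\varphi_j(e)\varphi_j(w).$$
Let $q$ be uniform and let $Y$ be an independent fair coin. Fix $\rho\le1/(20k^3)$.

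- If $\rho_2=\dots=\rho_k=\rho$, the threshold is $n\asymp k/\rho^2$.
- If $\rho_2=\dots=\rho_{k-1}=1/(20k^2)$ and $\rho_k=\rho$, it is $n\asymp1/\rho^2$.

In both cases $P(W\mid E,x)$ has condition number $1/\rho$.

**A confounder with a known number of levels.** Thm. 1 concerns honesty under Asm. 1. The same threshold appears in the smaller model of [1], for a class of distributions that includes both examples.

**Proposition 2.** *Let $m=k$. Let $P$ be regular with $p_e(w,y)=p_e(w)/2$, $|p_e(w)/\omega_w-1|\le1/(10k)$ and $n_{\min}\omega_w\ge k^2$ for all $e,w,y$. Then Thm. 1(a) holds even if $I$ is only required to cover in models where $U$ has $k$ levels, the joint distribution has full support, and the rank assumption of [1] holds.*

## 4 Estimation and inference

We now construct intervals that attain these bounds. There are two difficulties. First, when $\tau$ is small, the sampling error in $K$ can still be much larger than $\lambda_k$ in operator norm, so the usual perturbation bounds fail. We work with determinants, which are unbiased and have small relative variance. Second, the data must certify that $\tau$ is small, whatever the true matrix is. A leave-one-out argument shows that they do.

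### 4.1 A finite-sample interval

Let $Z$ be an $m\times k$ matrix with orthonormal columns, fixed or independent of the data. If $m=k$, take the identity. With hats denoting empirical frequencies, put
$$\hat P_{ew}=\sqrt{n_e}\,\hat p_e(w),\qquad \hat r_e=\sqrt{n_e}\,\hat p_e(Y=1),$$
$$G=(Z^\top\hat P)^{-1},\qquad\hat h=GZ^\top\hat r,\qquad\hat\theta=\hat q^\top\hat h.$$
For $m=k$, this is the reduced estimator of [1]. Define
$$\hat\mu_w=2\max\{\hat p_1(w),\dots,\hat p_m(w),\hat q_w\}+\frac{8\log(4k/\alpha)}{n_{\min}},$$
$$\hat\tau=\|\hat\mu^{1/2}G\|_F,\qquad\hat\nu=|G^\top\hat q|,\qquad\hat\sigma^2=\min_{t\in\mathbb R}\sum_w\hat\mu_w(\hat h_w-t)^2.$$
Set $\hat\tau=\infty$ if $G$ does not exist, and let $\kappa=4/\sqrt\alpha$.

If $\hat\tau>1/(4\kappa)$, report $\hat I=[0,1]$. Otherwise, let $\hat I$ be the intersection of $[0,1]$ with
$$\hat\theta\pm2\kappa\Big\{(1+2\hat\sigma)\hat\nu+\frac{\hat\sigma+\kappa\hat\tau}{\sqrt{n_T}}\Big\}.\tag{2}$$

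**Theorem 3.** *The interval $\hat I$ is honest for all $m\ge k$, all sample sizes and every choice of $Z$.*

### 4.2 Instance optimality

If $m>k$, the choice of $Z$ matters. We say that $Z$ is *learned* if its column space contains that of $\hat P'$, the version of $\hat P$ computed from an independent source sample of the same sizes. Such a sample is obtained by splitting each domain in half.

**Theorem 4.** *Let $P$ be regular.*

*(a) If $\tau\le c$ and the columns of $Z$ span the column space of $K$, then $P(|\hat I|\le C\ell)\ge1-\alpha$. The condition on $Z$ is automatic when $m=k$.*

*(b) Let $\gamma^2=1+d/(n\rho_k^2)$. If $\gamma\tau\le c$ and $Z$ is learned, then $P(|\hat I|\le C\gamma\ell)\ge1-\alpha$.*

Thms. 1, 3 and 4(a) determine the benchmark at every regular $P$, for any number of domains:
$$L^*(P)\asymp\min\{1,\ell\}\quad\text{if }\tau\le c,\qquad\qquad L^*(P)\ge\tfrac12\quad\text{if }\tau\ge C.$$
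The next result covers all values of $\tau$ and uses no knowledge of $P$.

**Corollary 5.** *Let $J\ge C\sqrt{1+d}$ be an integer. Given $J$ times as many observations in each domain, the interval $\hat I$ with learned $Z$ has median length at most $2L^*(P)$ at every regular $P$. Here $L^*(P)$ refers to the original sample sizes.*

The factor $\sqrt{1+d}$ is the cost of learning how to combine the domains. By Thm. 4(b), this cost is only a constant once $n\rho_k^2\ge d$. In general it cannot be avoided.

**Proposition 6.** *Let $k=2$, $B=4$, $n_e=n_0$ and $n_T=n$, where $m\ge128$ and $n_0$ is sufficiently large. Let $I$ be an honest interval based on $J\le c\sqrt m$ times as many observations. Then there is a regular $P$ with $L^*(P)\le Cn^{-1/2}$ at which $I$ has median length at least $1/2$.*

### 4.3 Screening the Wald interval

The constants in (2) are conservative. Asymptotically, the usual normal quantile can be used. Let $m=k$. For an observation $i$ in domain $e$, put $\hat\beta_i=(G^\top\hat q)_e/\sqrt{n_e}$, and define
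$$\widehat{\mathrm{se}}^2=\sum_{i=1}^n\hat\beta_i^2(Y_i-\hat h_{W_i})^2+\frac{\mathrm{Var}_{\hat q}(\hat h_W)}{n_T}.$$

**Proposition 7.** *Consider any sequence of regular distributions with $B$ fixed, $m=k$, $n_T\ge n/B$ and $n_{\min}\min_w\omega_w/\log k\to\infty$.*

*(a) If $\tau\to0$, then $(\hat\theta-\theta)/\widehat{\mathrm{se}}$ converges in distribution to $\mathcal N(0,1)$, and $\hat\tau=O_P(\tau)$.*

*(b) Let $\delta_n\downarrow0$. Report $\hat\theta\pm z_{1-\alpha/2}\widehat{\mathrm{se}}$ if $\hat\tau\le\delta_n$, and $[0,1]$ otherwise. The limit inferior of the coverage is at least $1-\alpha$, with no condition on $\tau$.*

**Other designs.** Thms. 3 and 4 use the causal model only through (1). They therefore also apply to the two-proxy design of [3]. The second proxy takes the role of $E$, and held-out observations of $W$ form the target sample.

## 5 Summary and future work

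For regular distributions, the sample size needed for honest inference on a transferred effect is of order $\sum_j\rho_j^{-2}$. Above this threshold the optimal length is of order $\min\{1,\ell\}$. A closed-form interval is valid in finite samples and attains these bounds up to a factor of order $\sqrt{1+d}$ in the sample size.

Three questions remain. Our constants depend on the overlap $B$, and a theory without overlap may need a different measure of strength. Knowing the number of levels of $U$ adds constraints that could shorten intervals at distributions not covered by Prop. 2. Finally, we have not optimised the constants in (2) or studied the intervals empirically.

# Appendices

## A Proofs

### A.1 Proof of Thm. 1

Put $a=\omega^{-1/2}q$, $b=\omega^{1/2}h$ and $r_e=\sqrt{n_e}\,p_e(Y=1)$. Then (1) reads $Kb=r$ and $\theta=a^\top b$, and $\nu=|K^{\dagger\top}a|$. When we perturb $P$, we keep the original $\omega$ in these definitions.

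Attach an independent fair coin $y$ to each target observation, so that $p_T(w,y)=q_w/2$. For an array $F$, define $P_F$ by
$$p_e^F(w,y)=p_e(w,y)+\sqrt{\omega_w/n_e}\;F_{ewy},\qquad e\in\{1,\dots,m,T\}.$$
All arrays below preserve the total mass in each domain.

**Lemma 8.** *Suppose that $p_e(w,y)\ge\omega_w/(2B)$ and $n_e\omega_w\ge1$ in every domain. Let $F$ be random, let $\tilde F$ be an independent copy, and let $\mathcal A$ be an event on which $\max|F_{ewy}|\le1/(2B)$. If a set of samples $\mathcal E$ satisfies $P_F(\mathcal E)\ge1-\alpha$ on $\mathcal A$, then*
$$P(\mathcal E)\ge1-\alpha-\Pr(\mathcal A^c)-\big(\mathbb E\,e^{2B^2|\langle F,\tilde F\rangle|}-1\big)^{1/2}.\tag{3}$$

*Proof.* Replace $F$ by zero off $\mathcal A$, which does not increase the last term. Put $\pi(w,y)=\omega_w/2$ and $\pi_e^F=\pi+B(p_e^F-p_e)$. By the hypotheses, $\pi_e^F$ is a probability distribution and $p_e\ge\pi/B$.

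Keep an observation with probability $1/B$, and otherwise replace it by a draw from the distribution proportional to $p_e-\pi/B$. This operation does not depend on $F$. It maps $\pi$ to $p_e$ and $\pi_e^F$ to $p_e^F$. So the total variation distance between $P$ and the mixture of the $P_F$ is at most that between the corresponding samples from $\pi$ and $\pi^F$. For the latter,
$$1+\chi^2=\mathbb E\prod_e\Big(1+\frac{2B^2}{n_e}\langle F_e,\tilde F_e\rangle\Big)^{n_e}\le\mathbb E\,e^{2B^2\langle F,\tilde F\rangle}.$$
Here each bracket is nonnegative, being an inner product of densities. Total variation is at most $\sqrt{\chi^2}$, which gives (3). ∎

**A random direction.** Suppose $\tau<\infty$ and write $K=\sum_j\lambda_ju_jv_j^\top$, where $v_1=\sqrt\omega$ and $\lambda_1=\sqrt n$. Put $\tau_*^2=\sum_{j\ge2}\lambda_j^{-2}$, so that $\tau^2/2\le\tau_*^2\le\tau^2$. For independent uniform signs $s_j$, define
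$$u=\sum_{j\ge2}\frac{s_ju_j}{\sqrt{\tau_*\lambda_j}},\qquad v=\sum_{j\ge2}\frac{s_jv_j}{\sqrt{\tau_*\lambda_j}}.$$
Then
$$v\perp\sqrt\omega,\qquad KK^\dagger u=u,\qquad v^\top K^\dagger u=\tau_*.\tag{4}$$
For an independent copy,
$$\langle u,\tilde u\rangle=\langle v,\tilde v\rangle=\zeta:=\sum_{j\ge2}\frac{s_j\tilde s_j}{\tau_*\lambda_j}.$$
The squared coefficients sum to one. Hence $\zeta$ is 1-sub-Gaussian, and $\mathbb Ee^{t\zeta^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$.

The matrices $\mathbb Euu^\top$ and $\mathbb Evv^\top$ have Frobenius norm one. Therefore
$$\mathbb E\sum_eu(e)^4\le3\sum_e\big(\mathbb Eu(e)^2\big)^2\le3,$$
and likewise for $v$. Let $A_0=(48/\alpha)^{1/4}$. The event $\mathcal A_0$ that all entries of $u$ and $v$ are at most $A_0$ in absolute value has probability at least $1-\alpha/8$.

**Part (a).** First assume that $\tau<\infty$ and that
$$c_s=(a^\top K^\dagger u)(v^\top b)/\tau_*$$
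is nonzero for every $s$. For $t\ne1$, set $F_{ew0}=-t\,u(e)v(w)/\tau_*$ in the source domains and set all other entries to zero. This leaves $r$ and $a$ unchanged and replaces $K$ by $K'=K-t\,uv^\top/\tau_*$. By (4),
$$b'=b+\frac t{1-t}\,\frac{v^\top b}{\tau_*}K^\dagger u\quad\text{satisfies}\quad K'b'=r,\qquad a^\top b'=a^\top b+\frac t{1-t}c_s.$$

To obtain a prescribed effect $\theta'$, put $\Delta=\theta'-a^\top b$ and $t=\Delta/(\Delta+c_s)$. For each $s$, at least one choice of $\theta'\in\{1-\varepsilon,1\}$ gives $|\Delta+c_s|\ge\varepsilon/2$. Make that choice. Since $|\Delta|\le2$, we have $|t|\le4/\varepsilon$. Thus
$$|\langle F,\tilde F\rangle|\le\frac{16\zeta^2}{\varepsilon^2\tau_*^2},\qquad\max|F_{ewy}|\le\frac{4A_0^2}{\varepsilon\tau_*}\ \text{ on }\mathcal A_0.$$
For $\tau$ large enough, honesty and Lemma 8 give $P(\sup I\ge1-\varepsilon)\ge1-3\alpha/2$. Using $\theta'\in\{0,\varepsilon\}$ gives the same bound for $P(\inf I\le\varepsilon)$. Together these prove (a) in this case.

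In general, approximate $P$ as follows. Move the marginals $p_e(w)$ slightly so that $K$ has full rank. Then move $h$ and $q$ slightly so that no $c_s$ vanishes. This is possible because $v$ and $K^\dagger u$ are nonzero and orthogonal to $\sqrt\omega$. Finally, restore the source equations in (1) by moving a little mass between the cells $y=0$ and $y=1$.

The argument above applies to these approximations with $2B$ in place of $B$. It did not require $a^\top b\in[0,1]$. Both $\tau\in(0,\infty]$ and the probability in (a) are continuous in $P$, so the claim passes to the limit.

**Part (b).** By (a) with $\varepsilon=1/4$, we may assume that $\tau$ is at most a constant $C_0$. By exchanging the outcome labels, we may assume $\theta\le1/2$.

It suffices to find, for each term of $\ell$, alternatives that raise the effect by at least the minimum of $1/2$ and a constant times that term, with the last two terms of (3) summing to at most $\alpha/2$. Indeed, $P(\theta\in I)\ge1-\alpha$ then gives the bound for that term, and we use the largest term.

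Let $u_0=K^{\dagger\top}a/\nu$. If $\sigma>0$, let $v_0=(b-v_1v_1^\top b)/\sigma$. Both are unit vectors. Consider three deterministic perturbations, in which entries not shown are zero.

| Perturbation | Change | Increase of the effect |
|---|---|---|
| $F_{ew1}=-F_{ew0}=t\,u_0(e)\sqrt{\omega_w}$ | $r'=r+tu_0$ | $t\nu$ |
| $F_{ew0}=-t\,u_0(e)v_0(w)$ | $K'=K-tu_0v_0^\top$ | $t\sigma\nu/(1-tv_0^\top K^\dagger u_0)$ |
| $F_{Twy}=t\,v_0(w)/2$ | $a'=a+tv_0/\sqrt{n_T}$ | $t\sigma/\sqrt{n_T}$ |

In each case $\langle F,F\rangle\le2t^2$, and $|v_0^\top K^\dagger u_0|\le C_0$. Increase $t$ from zero until it reaches a sufficiently small constant or the effect has increased by $1/2$. This handles the terms $\nu$, $\sigma\nu$ and $\sigma/\sqrt{n_T}$.

For the last term, apply the first and third perturbations together, with the random vectors $u,v$ in place of $u_0,v_0$. Then $\langle F,\tilde F\rangle=\frac52t^2\zeta$, and $\max|F_{ewy}|\le tA_0$ on $\mathcal A_0$. Fix a sufficiently small constant $t$. By (4), the effect increases by
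$$\frac{t^2\tau_*}{\sqrt{n_T}}+t\Big(a^\top K^\dagger u+\frac{v^\top b}{\sqrt{n_T}}\Big).$$
With probability at least $1-\alpha/8$, the second summand is at most $t\sqrt{8/\alpha}\,(\nu+\sigma/\sqrt{n_T})$ in absolute value, by Chebyshev's inequality.

If this bound is at most half the first summand, the increase lies between $t^2\tau_*/(2\sqrt{n_T})$ and $1/2$. Lemma 8 then applies on the intersection of the two events. Otherwise $\tau/\sqrt{n_T}\lesssim\nu+\sigma/\sqrt{n_T}$, and the term is already covered. ∎

### A.2 Proof of Prop. 2

Suppose first that $\tau<\infty$. Take $F_{ewy}=-u(e)v(w)/(2\tau_*)$ for both values of $y$ in the source domains. By (4), the perturbed matrix annihilates $K^{-1}u$. The perturbed marginals $p_1',\dots,p_k'$ of $W$ are therefore linearly dependent. On $\mathcal A_0$ and for large $\tau$, they satisfy $|p_e'(w)/\omega_w-1|\le1/(5k)$. If $\tau=\infty$, the same holds with $F=0$.

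Relabel the domains so that domain $k$ has the coefficient of largest modulus in the linear relation. Then every $p_e'$ has the form $\sum_{f<k}\beta_fp_f'$ with $|\beta_f|\le1$ and $\sum_f\beta_f=1$. Let $\bar p$ be the average of $p_1',\dots,p_{k-1}'$, and put $\pi_f=\bar p+k(p_f'-\bar p)$. These are strictly positive probability vectors, and
$$\sum_{f<k}\beta_fp_f'=\sum_{f<k}\frac{\beta_f+1}k\,\pi_f.$$
So all source distributions are mixtures of $k-1$ hidden states, where state $f$ generates $W\sim\pi_f$ and a fair coin $Y$.

Add a $k$th state that generates $W\sim q$ and $Y\sim\mathrm{Bernoulli}(\theta')$, and put the target mass on it. Let $X$ be an independent coin. This model produces $P_F$ and has effect $\theta'$. Arbitrarily small changes give it full support and make $P(U\mid E)$ and $P(W\mid U)$ invertible, so that the rank assumption of [1] holds.

Take $\theta'=1-\varepsilon/2$. By continuity, $P_F(\sup I\ge1-\varepsilon)\ge1-\alpha$. Taking $\theta'=\varepsilon/2$ gives $P_F(\inf I\le\varepsilon)\ge1-\alpha$. Lemma 8 concludes the proof as in Thm. 1(a). ∎

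### A.3 Inverses of random matrices

For a square matrix $N$, write $\tau(N)=\|N^{-1}\|_F$, with $\tau(N)=\infty$ if $N$ is singular. Let $\Gamma$ denote a matrix of independent standard normal entries.

**Lemma 9.** *Let $N=N_0+\sum_iz_i\xi_i^\top$, where $N_0$ and the $z_i$ are deterministic and $\sum_iz_iz_i^\top\preceq\mathrm{Id}$. Let the $\xi_i$ be independent and centred, with covariance at most $s^2\mathrm{Id}$. If $f$ is a constant plus a linear combination of minors, then*
$$\mathbb Ef(N)=f(N_0),\qquad\mathbb Ef(N)^2\le\mathbb Ef(N_0+s\Gamma)^2.$$

*Proof.* A minor is affine along every rank-one direction. Taylor's formula therefore gives
$$f(N)=\sum_{\mathcal I}D^{|\mathcal I|}f(N_0)\,[z_i\xi_i^\top:i\in\mathcal I],$$
where the sum is over sets of indices. Each term is linear in $\xi_i$ for $i\in\mathcal I$. So the terms are orthogonal, and those with $\mathcal I\ne\emptyset$ are centred.

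Let $\Sigma_i$ be the covariance of the vectorised matrix $z_i\xi_i^\top$. Then $\Sigma=\sum_i\Sigma_i\preceq s^2\mathrm{Id}$. Allowing repeated indices only adds nonnegative terms, so the sets of size $j$ contribute at most
$$\frac1{j!}\big\langle D^jf(N_0),\Sigma^{\otimes j}D^jf(N_0)\big\rangle\le\frac{s^{2j}}{j!}\|D^jf(N_0)\|_F^2$$
to the second moment. Since $f$ is affine in each entry, the sum of the right-hand sides is exactly $\mathbb Ef(N_0+s\Gamma)^2$. ∎

**Lemma 10.** *Suppose $t=s\,\tau(M)<1$. Put $D=\det(M+s\Gamma)/\det M$ and $\tilde R=\operatorname{adj}(M+s\Gamma)/\det M$. Then $\mathbb ED=1$, $\mathbb E\tilde R=M^{-1}$, and*
$$\mathbb ED^2\le\frac1{1-t^2},\qquad\mathbb E\tilde R\tilde R^\top\preceq\frac{M^{-1}M^{-\top}}{(1-t^2)^2},\qquad\mathbb E\tilde R^\top\tilde R\preceq\frac{M^{-\top}M^{-1}}{(1-t^2)^2}.$$

*Proof.* The means follow because minors are affine in each entry. By scaling and orthogonal invariance, assume that $s=1$ and that $M$ is diagonal. Put $\eta_j=M_{jj}^{-2}$, so that $\sum_j\eta_j=t^2$.

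Expand $D$ in the principal minors of $\Gamma$. These are orthogonal, and a minor of order $i$ has second moment $i!$. Hence
$$\mathbb ED^2=\sum_{\mathcal I}|\mathcal I|!\prod_{l\in\mathcal I}\eta_l\le\sum_{i\ge0}t^{2i}.$$

The law of $M+\Gamma$ is invariant under conjugation by diagonal sign matrices, so $\mathbb E\tilde R\tilde R^\top$ is diagonal. Its $j$th entry is $\mathbb E(\tilde Rg)_j^2$ for an independent standard normal vector $g$. By Cramer's rule, $(\tilde Rg)_j\det M$ has the law of $\det(M+\Gamma)$ with $M_{jj}$ replaced by zero. The same expansion gives
$$\mathbb E(\tilde Rg)_j^2=\sum_{\mathcal I\ni j}|\mathcal I|!\prod_{l\in\mathcal I}\eta_l\le\eta_j\sum_{i\ge0}(i+1)t^{2i}=\frac{\eta_j}{(1-t^2)^2}.$$
Transposition gives the last claim. ∎

For the next two lemmas, let $z_i\in\mathbb R^k$ be deterministic and let $(x_i,\epsilon_i)\in\mathbb R^k\times\mathbb R$ be independent across $i$, with
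$$\sum_iz_iz_i^\top=\mathrm{Id},\qquad\mathbb Ex_ix_i^\top\preceq\mathrm{Id},\qquad\mathbb E\epsilon_i=0,\qquad\mathbb E\epsilon_i^2\le1.\tag{5}$$
Put
$$S=\sum_iz_ix_i^\top,\qquad M=\mathbb ES,\qquad g=\sum_iz_i\epsilon_i.$$
If $M$ is invertible, put $D=\det S/\det M$ and $\tilde R=\operatorname{adj}(S)/\det M$. When $S$ is invertible too, $R:=S^{-1}=\tilde R/D$.

**Lemma 11.** *If $t=\tau(M)\le1/10$, then $\mathbb E(D-1)^2\le2t^2$. For every deterministic matrix $A$,*
$$\mathbb E\|A(\tilde R-M^{-1})\|_F^2\le2.1\,t^2\|AM^{-1}\|_F^2,$$
$$\mathbb E|A(\tilde R-M^{-1})g|^2\le9t^2\|AM^{-1}\|_F^2,\qquad\mathbb E|A\tilde Rg|^2\le2\|AM^{-1}\|_F^2.$$

*Proof.* The first two bounds follow from Lemmas 9 and 10 with $s=1$, since $(1-t^2)^{-2}-1\le2.1t^2$.

For the third, apply Lemma 9 to $N=[S,g]$. The covariance of $(x_i,\epsilon_i)$ is at most $2\,\mathrm{Id}$. Up to sign, the entries of $g$ and of $\operatorname{adj}(S)g$ are minors of $N$. In the Gaussian comparison, the last column is centred and independent of the others. Lemma 10 therefore gives the factor $2\{(1-2t^2)^{-2}-1\}\le9t^2$.

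The last bound follows from $\mathbb E|AM^{-1}g|^2\le\|AM^{-1}\|_F^2$ and $(1+3t)^2\le2$. ∎

The next lemma shows that a weak population matrix rarely looks strong in a sample.

**Lemma 12.** *Suppose also that $|z_i||x_i|\le1$ for all $i$. If $0<\delta\le1/20$ and $\tau(M)\ge2\delta$, then*
$$\Pr(\tau(S)\le\delta)\le80\delta^2.$$

*Proof.* Choose a $k\times k$ matrix $V$ with $\|V\|_F=1$ and $\|MV\|\le1/(2\delta)$. If $M$ is invertible, take $V=M^{-1}/\tau(M)$. Otherwise take $V$ with columns in the kernel of $M$. The vectors $\xi_i=VV^\top(x_i-\mathbb Ex_i)$ are centred and satisfy $\mathbb E|\xi_i|^2\le1$.

Put $\chi=(1-\tau(S)/(2\delta))_+$ and $R=S^{-1}$, and read $\chi R$ as zero when $\chi=0$. When $\chi>0$,
$$\sum_i\xi_i^\top Rz_i=\operatorname{tr}\big(V^\top R(S-M)V\big)=1-\operatorname{tr}(V^\top RMV)\ge1-\frac{\tau(S)}{2\delta}=\chi.$$
Let $R_i$ and $\chi_i$ be defined from $S_i=S-z_ix_i^\top$. They are independent of $\xi_i$, so
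$$\mathbb E\chi^2\le\sum_i\mathbb E\,\xi_i^\top(\chi R-\chi_iR_i)z_i.\tag{6}$$

If $\|N-N'\|\le1$ and $\tau(N)<1$, the Neumann series gives $\tau(N')\le\tau(N)/(1-\tau(N))$. Hence both $\chi$ and $\chi_i$ vanish outside the event $\mathcal B_i=\{\tau(S_i)\le20\delta/9\}$, which is independent of $x_i$.

On $\mathcal B_i$ we have $\tau(S)\le5\delta/2$, and $H_i=x_i^\top R_iz_i$ satisfies $|H_i|\le1/9$. The Sherman–Morrison formula gives
$$Rz_i=\frac{R_iz_i}{1+H_i},\qquad|\chi-\chi_i|\le\frac{\|R-R_i\|_F}{2\delta}\le\frac98\,\frac{|R_iz_i||R_i^\top x_i|}{2\delta}.$$
Consequently,
$$|(\chi R-\chi_iR_i)z_i|\le\tfrac98\big(|\chi-\chi_i|+|H_i|\big)|R_iz_i|.$$
By the Cauchy–Schwarz inequality and (5), on $\mathcal B_i$,
$$\mathbb E\big[|\xi_i||R_i^\top x_i|\,\big|\,S_i\big]\le\frac{20\delta}9,\qquad\mathbb E\big[|\xi_i||H_i|\,\big|\,S_i\big]\le|R_iz_i|.$$
The $i$th term of (6) is therefore at most
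$$\tfrac{81}{32}\,\mathbb E\,1_{\mathcal B_i}|R_iz_i|^2\le\tfrac{25}8\,\mathbb E\,1\{\tau(S)\le5\delta/2\}\,|Rz_i|^2.$$
Since $\sum_i|Rz_i|^2=\tau(S)^2$, summing gives $\mathbb E\chi^2\le20\delta^2$. Finally, $\chi\ge1/2$ whenever $\tau(S)\le\delta$. ∎

### A.4 Proof of Thm. 3

Fix a compatible pair and a solution $h$ of (1), and condition on $Z$. Put
$$\mu_w=\max\{p_1(w),\dots,p_m(w),q_w,1/n_{\min}\}.$$
If $\mu_w\le8\log(4k/\alpha)/n_{\min}$, then $\hat\mu_w\ge\mu_w$. Otherwise, Chernoff's bound in the maximising domain gives
$$\Pr(\hat\mu_w<\mu_w)\le e^{-n_{\min}\mu_w/8}\le\frac\alpha{4k}.$$
So $\hat\mu\ge\mu$ with probability at least $1-\alpha/4$.

Let $\sigma_\mu^2=\min_t\sum_w\mu_w(h_w-t)^2$ and $\psi=1/2+\sigma_\mu$. For observation $i$ in domain $e$, put
$$z_i=\frac{(Z_{e\cdot})^\top}{\sqrt{n_e}},\qquad x_i=\Big(\frac{1\{W_i=w\}}{\sqrt{\mu_w}}\Big)_{w},\qquad\epsilon_i=\frac{Y_i-h_{W_i}}\psi.$$
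The $\epsilon_i$ are centred by (1), and the standard deviations of $Y_i$ and $h_{W_i}$ are at most $1/2$ and $\sigma_\mu$. Thus (5) holds, and $|z_i||x_i|\le1$. With $\hat a=\mu^{-1/2}\hat q$, whenever $S$ is invertible we have
$$R=\mu^{1/2}G,\qquad\mu^{1/2}(\hat h-h)=\psi Rg,\qquad\hat\nu=|R^\top\hat a|,$$
$$\hat\theta-\theta=\psi\,\hat a^\top Rg+(\hat q-q)^\top h.\tag{7}$$
On the event $\hat\mu\ge\mu$, we have $\tau(S)\le\hat\tau$. Let $\delta=1/(4\kappa)\le1/20$.

*Case 1: $\tau(M)\ge2\delta$.* The interval can fail only if $\hat\tau\le\delta$. By Lemma 12, this has probability at most $\alpha/4+80\delta^2<\alpha$.

*Case 2: $\tau(M)<2\delta$.* The vector $\hat a$ is independent of the source sample. Apply Lemma 11 and Markov's inequality with $A=\hat a^\top$ and with $A=\mathrm{Id}$, and apply Chebyshev's inequality to the target sample. Except with probability $68\delta^2+5/\kappa^2<3\alpha/4$, we have for both choices of $A$
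$$\|A\tilde R\|_F\ge\tfrac12\|AM^{-1}\|_F,\qquad|A\tilde Rg|\le\kappa\|AM^{-1}\|_F,\qquad|(\hat q-q)^\top h|\le\frac{\kappa\sigma_\mu}{\sqrt{n_T}}.$$

Suppose that these bounds hold, that $\hat\mu\ge\mu$, and that $\hat\tau\le\delta$. The factor $D$ cancels in the ratio $|A\tilde Rg|/\|A\tilde R\|_F$, so
$$|\hat a^\top Rg|\le2\kappa\hat\nu,\qquad|Rg|\le2\kappa\hat\tau\le\tfrac12.$$
The triangle inequality gives $\sigma_\mu\le\hat\sigma+2\kappa\hat\tau\psi$. Hence $\psi\le1+2\hat\sigma$, and then $\sigma_\mu\le2\hat\sigma+2\kappa\hat\tau$. Substituting into (7) shows that $\theta$ lies in (2). ∎

### A.5 Proof of Thm. 4

**A fixed matrix $Z$.** With $a=\omega^{-1/2}q$, put
$$\tau_Z=\|(Z^\top K)^{-1}\|_F,\qquad\nu_Z=|(Z^\top K)^{-\top}a|.$$
Use the notation of Appx. A.4 with $\mu=2B\omega$. Condition (5) still holds. Now $M=Z^\top K/\sqrt{2B}$ and $\psi\lesssim1+\sigma$.

Suppose $\tau_Z\le c$. The following bounds hold together with probability at least $1-\alpha/2$.

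- We have $\hat\mu\lesssim\omega$. This follows from Asm. 2, Chernoff's bound and a union bound over the $(m+1)k$ cells.
- We have $|M^{-\top}\hat a|\lesssim\nu_Z+\tau_Z/\sqrt{n_T}$, because the covariance of $\hat a$ is at most $\mathrm{Id}/n_T$.
- We have $D\ge1/2$, $\|R\|_F\lesssim\tau_Z$, $|Rg|\lesssim\tau_Z$ and $\hat\nu\lesssim|M^{-\top}\hat a|$, by Lemma 11.

Thus $\hat\tau\lesssim\tau_Z$, so (2) is reported if $c$ is small. Also $\hat\sigma\lesssim\sigma+\psi|Rg|\lesssim\sigma+\tau_Z$. Therefore
$$|\hat I|\lesssim(1+\sigma)\nu_Z+\frac{\sigma+\tau_Z}{\sqrt{n_T}}.\tag{8}$$
If $Z$ spans the column space of $K$, then $\tau_Z=\tau$ and $\nu_Z=\nu$. This proves (a).

**A learned matrix $Z$.** Let $[O,O_\perp]$ be an orthogonal matrix such that $O$ spans the column space of $K$. Put
$$\Lambda=O^\top K,\qquad\hat K'=\hat P'\omega^{-1/2},\qquad S'=O^\top\hat K',\qquad\Xi=O_\perp^\top\hat K'.$$
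Then $\mathbb ES'=\Lambda$, and $\Xi$ is a centred $d\times k$ matrix. If $S'$ is invertible, then
$$Z(Z^\top K)^{-\top}=\hat K'(K^\top\hat K')^{-1}=O\Lambda^{-\top}+O_\perp\Xi S'^{-1}\Lambda^{-\top}.\tag{9}$$

Up to sign, the entries of $\Xi\operatorname{adj}(S')$ are minors of $[O,O_\perp]^\top\hat K'$. Lemma 9 applies to this matrix with $s^2=2B$. In the Gaussian comparison, $\Xi$ is independent of $S'$. By Lemma 10, for every deterministic $A$,
$$\mathbb E\Big\|\frac{\Xi\operatorname{adj}(S')}{\det\Lambda}\Lambda^{-\top}A\Big\|_F^2\lesssim d\,\|\Lambda^{-1}\Lambda^{-\top}A\|_F^2\le\frac d{n\rho_k^2}\|\Lambda^{-\top}A\|_F^2.$$
By Lemma 11, $\det S'/\det\Lambda\ge1/2$ with probability at least $1-\alpha/4$ if $c$ is small.

Apply Markov's inequality with $A=\mathrm{Id}$ and $A=a$. By (9), with probability at least $1-\alpha/2$ we have $\tau_Z\lesssim\gamma\tau$ and $\nu_Z\lesssim\gamma\nu$. Now (8), applied conditionally on $Z$, proves (b). ∎

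### A.6 Proof of Cor. 5

Let $C_0$ be the constant of Thm. 1(a) for $\varepsilon=1/4$. If $\tau\ge C_0$, then $L^*(P)\ge1/2$ and the claim is immediate. Otherwise $L^*(P)\ge\min\{1/2,c_0\ell\}$, where $c_0$ is the constant of Thm. 1(b).

After splitting, the sample sizes are multiplied by $J'=\lfloor J/2\rfloor$. This preserves regularity and divides $\tau$ by $\sqrt{J'}$ and $\ell$ by at least $\sqrt{J'}$. Since $1/(n\rho_k^2)\le\tau^2$, the new value of $\gamma$ satisfies
$$\frac{\gamma^2}{J'}\le\frac1{J'}+\frac{dC_0^2}{J'^2}.$$
This is as small as required if $J\ge C\sqrt{1+d}$ with $C$ large. Thm. 4(b) then gives $|\hat I|\le\min\{1,c_0\ell\}\le2L^*(P)$ with probability at least $1-\alpha$. ∎

### A.7 Proof of Prop. 6

Let $A$ be a large constant and put $\eta^2=A/n$. For $s\in\{\pm1\}^m$, define $P_s$ by
$$p_e(w,y)=\frac{1+\eta s_e(-1)^w}4,\qquad q=(\tfrac12,\tfrac12).$$
Then $h\equiv1/2$, and $P_s$ is regular for large $n_0$.

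Suppose that the average $\bar s$ satisfies $|\bar s|\le1/2$. Then $\rho_2^2\ge\eta^2(1-\bar s^2)\ge3\eta^2/4$, so $\tau^2\le1/n+4/(3A)$. Spreading weight $1/2$ evenly over the domains of each sign shows that $\nu^2\le4/n$. For large $A$, Thms. 3 and 4(a) give $L^*(P_s)\lesssim n^{-1/2}$.

Let $P_0$ be the distribution with $\eta=0$. It has $\tau=\infty$, so $P_0(|I|\ge1/2)\ge5/8$ by Thm. 1(a). At the enlarged sample sizes, the uniform mixture of the $P_s$ satisfies, relative to $P_0$,
$$1+\chi^2=\mathbb E\prod_e(1+\eta^2s_e\tilde s_e)^{Jn_0}\le\cosh(JA/m)^m\le e^{J^2A^2/(2m)}.$$
For small $c$, the total variation distance is at most $1/32$. Also $\Pr(|\bar s|>1/2)\le4/m\le1/32$. Hence some $s$ with $|\bar s|\le1/2$ has $P_s(|I|\ge1/2)\ge9/16$. ∎

### A.8 Proof of Prop. 7

By Chernoff's bound, with probability tending to one, all empirical cell frequencies are within a factor two of their means. On this event $\hat\mu\lesssim\omega$, and $\hat\mu$ dominates the vector $\mu$ of Appx. A.4.

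**Part (a).** Use the normalisation $\mu=2B\omega$ of Appx. A.5. Put $\beta_i=(\mathbb E\hat a)^\top M^{-1}z_i$, so that $\sum_i\beta_i^2=\nu^2$. The weights in the definition of $\nu$ sum to one, so $\nu^2\ge1/n$. Hence
$$|M^{-\top}(\hat a-\mathbb E\hat a)|=O_P(\tau/\sqrt{n_T})=o_P(\nu).$$
Lemma 11, the independence of the two samples and (7) now give
$$\hat\tau=O_P(\tau),\qquad\sum_i(\hat\beta_i-\beta_i)^2=o_P(\nu^2),\qquad|\omega^{1/2}(\hat h-h)|=o_P(1+\sigma),\tag{10}$$
$$\hat\theta-\theta=\sum_i\beta_i(Y_i-h_{W_i})+(\hat q-q)^\top h+o_P\big((1+\sigma)\nu\big).$$

Let $\mathrm{se}^2$ be the variance of the two leading terms. By Asm. 2, each residual $Y_i-h_{W_i}$ has variance of order $(1+\sigma)^2$. So $\mathrm{se}\gtrsim(1+\sigma)\nu$.

Each cell has probability at least $\min_w\omega_w/B$, and $|\beta_i|\le\nu/\sqrt{n_{\min}}$. Each centred summand, from either sample, is therefore bounded by a constant times
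$$\mathrm{se}\,\big(n_{\min}\min_w\omega_w\big)^{-1/2}=o(\mathrm{se}).$$
Lindeberg's theorem gives asymptotic normality. Chebyshev's inequality shows that the sum of the squared summands is $\mathrm{se}^2(1+o_P(1))$.

The weights are constant within domains, and the empirical frequencies are at most a constant times $\omega$. By (10) and the triangle inequality, replacing $(\beta,h)$ by $(\hat\beta,\hat h)$ and centring the target terms empirically changes the square root of that sum by
$$o_P\big((1+\sigma)(\nu+n_T^{-1/2})\big)=o_P(\mathrm{se}).$$
Thus $\widehat{\mathrm{se}}/\mathrm{se}\to1$ in probability, which proves (a).

**Part (b).** Return to the normalisation of Appx. A.4. There $\mu\ge\omega$, so $\tau\le\tau(M)$. Along the indices with $\tau(M)<2\delta_n$, part (a) applies. Along the remaining indices, Lemma 12 gives $\Pr(\hat\tau\le\delta_n)\le80\delta_n^2+o(1)$, so $[0,1]$ is reported with probability tending to one. ∎
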